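# Submodular set functions, matroids and total curvature: two tight value-oracle bounds beyond 1 − α/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be a nondecreasing submodular set function with $Z(\emptyset)=0$ and total curvature $\alpha$, to be maximized over a loopless matroid. Conforti and Cornuéjols proved that the greedy algorithm attains the fraction $1/(1+\alpha)$ of the optimum. Sviridenko, Vondrák and Ward reached $1-\alpha/e$, which is optimal in terms of $\alpha$ alone. We prove two bounds, each larger than $1-\alpha/e$ whenever $\alpha>0$. They are attained in expectation, up to any $\varepsilon>0$, by randomized polynomial-time algorithms. The first depends on $\alpha$ and on the density $d$ of the matroid, and we determine it for all values of both parameters. It equals $1-\alpha(1-d)^{1/d}$ for $d\le\frac12$, but has a different and larger value for $\frac12<d<1$ and $\alpha>0$. The second depends on $\alpha$ and on the ratio of the optimum to the sum of the singleton values. It follows from an additive bound for arbitrary submodular functions over the bases of a matroid. Improving either bound by a constant requires exponentially many evaluations of $Z$.

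## 1. Introduction

Let $X$ be a loopless matroid with rank function $r$ on a set $N$ of $n$ elements. We study the problem

$$Z^*=\max\{Z(S): S\in X\},\tag{1.1}$$

where $Z(\emptyset)=0$ and $Z$ is *submodular*, that is, the derivatives $\varrho_j(S)=Z(S\cup\{j\})-Z(S)$, $j\notin S$, do not increase as $S$ grows. Unless stated otherwise, $Z$ is also nondecreasing. Its *total curvature* is the least $\alpha\in[0,1]$ such that

$$\varrho_j(N-\{j\})\ge(1-\alpha)\varrho_j(\emptyset)\quad\text{for all } j\in N.$$

The *density* of $X$ is $d=\min\{r(S)/|S|:\emptyset\ne S\subseteq N\}$. For example, a uniform matroid of rank $K$ has density $K/n$, and the forests of a planar graph of girth at least five have density at least $3/5$.

The closest earlier results are the following.

(1.2) Conforti and Cornuéjols [5] showed that the greedy algorithm guarantees $Z^*/(1+\alpha)$, and that this is tight for that algorithm. The case $\alpha=0$ is the Rado–Edmonds theorem.

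(1.3) Vondrák [17] obtained the ratio $(1-e^{-\alpha})/\alpha$. Sviridenko, Vondrák and Ward [16] obtained $1-\alpha/e-\varepsilon$, and proved that polynomially many evaluations cannot give a better function of $\alpha$. The recent extension [15] to weakly submodular functions gives the same ratio for (1.1).

(1.4) Without curvature, Feldman, Naor and Schwartz [8] obtained $1-(1-d)^{1/d}-\varepsilon$. For uniform matroids, Filmus, Schwartz and Smal [9] gave an impossibility result which matches this when $1/d$ is an integer. Further density-dependent results without curvature are due to Feldman and Kuhnle [7].

By (1.2) and (1.3), a better bound needs both another algorithm than the greedy one and a second parameter. We find the best possible bound for two choices of that parameter.

In Section 2 we prove three inequalities which compare a fractional solution with an arbitrary set, and we turn them into an algorithm.

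In Section 3 the second parameter is the density. For $\frac12<d<1$ put $D=d/(1-d)$ and

$$\phi(k,v)=\frac{\alpha k\,v^k(1-v)}{D-\alpha(D-k)v^k},\qquad 1\le k\le D,\quad 0\le v\le1,$$

where $k$ is real. Define $R(\alpha,1)=1$ and

$$R(\alpha,d)=\begin{cases}1-\alpha(1-d)^{1/d}&\text{if } 0<d\le\frac12,\\[2pt] 1-\max_{k,v}\phi(k,v)&\text{if } \frac12<d<1.\end{cases}\tag{1.5}$$

We show that the expected ratio $R(\alpha,d)-\varepsilon$ can be attained in polynomial time. We also show that $R(\alpha,d)$ is best possible on large blow-ups of any given matroid of density $d$, and in particular on large uniform matroids.

The first line of (1.5) is what (1.3) and (1.4) suggest, and it is the easier case. Most of the work concerns $d>\frac12$, where that expression is no longer optimal and both the algorithm and the worst-case examples change. For $\alpha=\frac13$ and $d=\frac23$, the ratios in (1.2), (1.3) and (1.4) are about $0.750$, $0.877$ and $0.808$. The expression in the first line of (1.5) is about $0.936$, whereas $R=77/81\approx0.951$.

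In Section 4 the second parameter is the *share* of the optimum, $\delta=Z^*/\sum_j\varrho_j(\emptyset)$, defined when $Z^*>0$. Let $\Lambda(0)=\Lambda(1)=0$ and

$$\Lambda(x)=\begin{cases}x(1-x)^{1/x}&\text{if } 0<x\le\frac12,\\ (1-x)\,x^{1/(1-x)}&\text{if } \frac12\le x<1.\end{cases}$$

We prove the bound $1-\alpha\Lambda(\delta)/\delta$, again in expectation and up to $\varepsilon$, and show that it is best possible. It holds however small the density is. It comes from an additive bound which needs no monotonicity and sharpens the result of [16] on the sum of a submodular and an additive function. At $\alpha=0$ both of our bounds equal 1, as in the Rado–Edmonds theorem.

Throughout, $X$ is given by an independence oracle and $Z$ by an oracle that evaluates any subset of $N$. Running times count oracle calls, random draws and operations on real numbers, including powers and logarithms. The impossibility results count only evaluations of $Z$.

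## 2. Comparison inequalities and an ascent algorithm

In this section $Z$ need not be nondecreasing. Following [16], we write $Z=\ell+g$, where $\ell$ is additive and $\ell_j\le\varrho_j(N-\{j\})$. Then $g$ is nondecreasing and submodular. Put $c_j=g(\{j\})$, $c(S)=\sum_{j\in S}c_j$ and $C=c(N)$. We assume $C>0$, since otherwise $Z$ is additive and the greedy algorithm finds a best base.

For $z\in[0,1]^N$, let $F(z)$ and $G(z)$ be the expected values of $Z$ and $g$ on a random set containing each $j$ independently with probability $z_j$. Thus $F(z)=\langle\ell,z\rangle+G(z)$. The partial derivative $G_j(z)$ is the expectation of $g(S\cup\{j\})-g(S-\{j\})$ on this random set. It lies in $[0,c_j]$ and is nonincreasing in $z$. Hence

$$\langle\nabla G(\tilde z),\tilde z-z\rangle\le G(\tilde z)-G(z)\le\langle\nabla G(z),\tilde z-z\rangle\quad\text{for } z\le \tilde z.\tag{2.1}$$

Fix an order on $N$. Given $\Omega\subseteq N$, let $o$ be its incidence vector. For $j\in\Omega$, let $\omega_j$ be the increase of $g$ when $j$ is added to its predecessors in $\Omega$, and put $\omega_j=0$ for $j\notin\Omega$. Submodularity and monotonicity give $g(S)\ge\sum_{j\in S}\omega_j$ for all $S$. Therefore

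$$0\le\omega_j\le c_j,\qquad \sum_j\omega_j=g(\Omega),\qquad G(z)\ge\langle\omega,z\rangle.\tag{2.2}$$

Let $x,y\in[0,1]^N$. A *certificate* for $(x,y)$ is a pair of vectors $(V,\gamma)$, with $0\le V_j\le c_j$ and $0\le\gamma_j\le1$, such that

$$G(y)+\langle V,o-x\rangle\ge\langle\omega,\gamma\rangle\quad\text{for every }\Omega\subseteq N.\tag{2.3}$$

We obtain certificates by averaging derivatives along paths, an idea which goes back to the non-oblivious local search of [10]. If $z(t)$, $0<t\le1$, is a continuous, piecewise smooth path in $[0,1]^N$ and $tz'(t)$ is bounded, integration by parts gives

$$\int_0^1\langle\nabla G(z),tz'\rangle\,dt=G(z(1))-\int_0^1G(z)\,dt.\tag{2.4}$$

Below, $x(1-y)^{1/x}$ is read as 0 when $x=0$, and $(1-x)y^{1/(1-x)}$ as 0 when $x=1$.

The first path is that of the measured continuous greedy algorithm [8], traced backwards from $y$.

**Lemma 2.1.** *Every pair $(x,y)$ has a certificate with $x_j\gamma_j=x_j-x_j(1-y_j)^{1/x_j}$ for all $j$.*

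**Proof.** Let $z_j(t)=\max\{0,1-(1-y_j)t^{-x_j}\}$, and let $\chi_j(t)$ be the indicator of $z_j(t)>0$. Set

$$V_j=\int_0^1\chi_j(1-z_j)G_j(z)\,dt,\qquad\gamma_j=\int_0^1\chi_j\,dt.$$

For $x_j>0$ we have $\chi_j(t)=1$ exactly when $t>(1-y_j)^{1/x_j}$, which gives the formula for $x_j\gamma_j$.

Almost everywhere $tz_j'=x_j\chi_j(1-z_j)$. So (2.4) yields $\langle V,x\rangle=G(y)-\int_0^1G(z)\,dt$. Now raise to 1 the positive coordinates of $z(t)$ which belong to $\Omega$. By (2.1) and (2.2),

$$\sum_{j\in\Omega}\chi_j(1-z_j)G_j(z)\ge\langle\omega,\chi\rangle-G(z).$$

Integrating and subtracting $\langle V,x\rangle$ gives (2.3). □

The second path descends to $y$.

**Lemma 2.2.** *Every pair $(x,y)$ has a certificate with $x_j\gamma_j=y_j-(1-x_j)y_j^{1/(1-x_j)}$ for all $j$.*

**Proof.** Let $z_j(t)=\min\{1,y_jt^{-(1-x_j)}\}$, and let $\chi_j(t)$ be the indicator of $z_j(t)<1$. Set

$$V_j=\int_0^1\chi_jz_jG_j(z)\,dt,\qquad\gamma_j=\int_0^1z_j\,dt.$$

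Almost everywhere $tz_j'=-(1-x_j)\chi_jz_j$. So (2.4) yields $\langle V,\mathbf 1-x\rangle=\int_0^1G(z)\,dt-G(y)$. Now lower to 0 the coordinates of $z(t)$ outside $\Omega$. By (2.1) and (2.2),

$$\sum_{j\notin\Omega}\chi_jz_jG_j(z)\le\sum_{j\notin\Omega}z_jG_j(z)\le G(z)-\langle\omega,z\rangle.$$

Thus $\langle V,\mathbf 1-o\rangle\le\int_0^1G(z)\,dt-\langle\omega,\gamma\rangle$, and (2.3) follows by subtraction.

If $x_j=1$, then $\gamma_j=y_j$. Otherwise $z_j(t)=1$ exactly when $t\le y_j^{1/(1-x_j)}$, so

$$y_j-\gamma_j=\int_0^1tz_j'\,dt=-(1-x_j)\left(\gamma_j-y_j^{1/(1-x_j)}\right).\qquad\square$$

The third certificate descends to an intermediate point $b$ and then approaches $y$ from both $0$ and $b$. Inequality (2.5) in its proof is a first-order form of the double greedy analysis [3], with the unequal weights used in [2]. Related first-order inequalities appear in [1, 20].

**Lemma 2.3.** *Let $x,b\in[0,1]^N$ and $0<w\le1$. Put $\sigma_j=w^2+2w(1-w)x_j$ and $y_j=b_j\sigma_j$. Then $(x,y)$ has a certificate with*

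$$x_j\gamma_j=y_j-w^2(1-x_j)b_j^{1/(1-x_j)}\quad\text{for all } j.$$

**Proof.** Let $u=1-w$ and $\tilde G(z)=G((b_jz_j)_{j\in N})$. Note that $0\le\sigma_j\le1$. Let $A_j$, $M_j$ and $B_j$ be the averages over $t\in[0,1]$ of $\tilde G_j$ at the points $t\sigma$, $t\sigma+(1-t)o$ and $t\sigma+(1-t)\mathbf 1$ respectively. Then $c_j\ge A_j\ge M_j\ge B_j\ge0$.

We integrate along these three segments, with weights $u^2$, $2uw$ and $w^2$. The weights sum to 1 and $\tilde G(0)=0$, so

$$G(y)-w^2G(b)-2uw\,\tilde G(o)=\sum_j\Theta_j,$$

where

$$\Theta_j=u^2\sigma_jA_j-w^2(1-\sigma_j)B_j+2uw(\sigma_j-o_j)M_j.$$

Put $V'_j=2uw[(1-\sigma_j)A_j+\sigma_jB_j]$, which does not depend on $\Omega$. Use $M_j\ge B_j$ when $o_j=0$ and $M_j\le A_j$ when $o_j=1$. In both cases

$$\Theta_j+V'_j(o_j-x_j)\ge[u^2\sigma_j-2uwx_j(1-\sigma_j)]A_j-[w^2(1-\sigma_j)-2uw(1-x_j)\sigma_j]B_j.$$

Since $2uwx_j=\sigma_j-w^2$ and $2uw(1-x_j)=1-u^2-\sigma_j$, both brackets equal $(\sigma_j-w)^2$. The right side is therefore nonnegative, and

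$$G(y)+\langle V',o-x\rangle\ge w^2G(b)+2uw\,\tilde G(o).\tag{2.5}$$

By (2.2), $\tilde G(o)\ge\langle\omega,b\rangle$. Let $(V'',\gamma'')$ be the certificate of Lemma 2.2 for $(x,b)$. Then $V=V'+w^2V''$ and $\gamma=2uw\,b+w^2\gamma''$ satisfy (2.3) and the stated formula. They lie in the required ranges because $2uw+w^2\le1$. □

In all three lemmas $\gamma_j$ is an elementary integral. Moreover, $V_j$ is an average over $t$ of a nonnegative combination, of total weight at most 1, of at most three values of $G_j$. Drawing $t$ and the corresponding random sets gives an unbiased estimate $\hat V_j\in[0,c_j]$ from at most six evaluations.

Let $P$ be the convex hull of the bases of $X$. We use two known facts.

(2.6) The Euclidean projection of a point on $P$ can be computed in polynomial time. The projection of the origin maximizes $\min_jx_j$ over $P$, and this maximum is the density of $X$ [6, 11].

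(2.7) Given $\bar y\in P$, randomized pipage rounding finds in polynomial time a base $S$ with $\mathbb E Z(S)\ge F(\bar y)$, for every submodular $Z$ [4, 18].

A *rule* assigns to each $x\in P$ a point $y\in[0,1]^N$, one of the above certificates for $(x,y)$, and a point $\bar y\in P$ with $F(\bar y)\ge F(y)$. The following algorithm takes a rule and numbers $\mu\in[0,2]$, $\kappa\ge0$ and $\varepsilon>0$. It is online gradient ascent [19], used as in the linearization framework of Pedramfar and Aggarwal [14]. A correction by singleton values also occurs in [15]; ours varies with the current point. We write $a^+=\max\{a,0\}$.

**Ascent Algorithm**

*Initialization:* Let $x^1$ be the incidence vector of a base maximizing $\ell$. Set $\eta=\varepsilon/(9C)$ and $I=\lceil9n/\varepsilon^2\rceil$.

*Step $i$, for $i=1,\dots,I$:* Apply the rule to $x^i$ and draw a fresh estimate $\hat V$. Put $W^i_j=\hat V_j+c_j(\mu-\gamma_j)^+$. Let $x^{i+1}$ be the projection of $x^i+\eta(\kappa\ell+W^i)$ on $P$.

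*Output:* Choose $i\le I$ uniformly at random, and round the point $\bar y$ of Step $i$ to a base $S$ by (2.7).

**Theorem 2.4.** *Let*

$$L=\sup_{x\in P}\sum_j\left[c_jx_j(\mu-\gamma_j)^+-\ell_j(y_j-\kappa x_j)\right].$$

*For every base $\Omega$ and every $\tau$ with $g(\Omega)\le\tau\le c(\Omega)$,*

$$\mathbb EZ(S)\ge\kappa\ell(\Omega)+g(\Omega)-(1-\mu)\tau-L-\varepsilon C.$$

**Proof.** Choose $\tau_j\in[\omega_j,c_j]$, $j\in\Omega$, with sum $\tau$. Since $\gamma_j\le1$,

$$\omega_j\gamma_j+c_j(\mu-\gamma_j)^+\ge\omega_j\gamma_j+\tau_j(\mu-\gamma_j)\ge\omega_j-(1-\mu)\tau_j.$$

Put $W_j=V_j+c_j(\mu-\gamma_j)^+$. Together with (2.3), the last inequality shows that for every $x\in P$

$$F(y)+\langle\kappa\ell+W,o-x\rangle\ge\kappa\ell(\Omega)+g(\Omega)-(1-\mu)\tau-L.\tag{2.8}$$

Write $U^i=\kappa\ell+W^i$. The optimality condition for the projection gives

$$2\eta\langle U^i,o-x^{i+1}\rangle\le\|o-x^i\|^2-\|o-x^{i+1}\|^2-\|x^{i+1}-x^i\|^2.$$

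Since $\|W^i\|\le3C$, we also have

$$2\eta\langle U^i,x^{i+1}-x^i\rangle\le2\eta\kappa\langle\ell,x^{i+1}-x^i\rangle+9\eta^2C^2+\|x^{i+1}-x^i\|^2.$$

Add these inequalities and sum over $i$. The terms in $\ell$ telescope to a nonpositive number, by the choice of $x^1$. Hence

$$\frac1I\sum_{i=1}^I\langle U^i,o-x^i\rangle\le\frac n{2\eta I}+\frac{9\eta C^2}2\le\varepsilon C.$$

Given $x^i$, the expectation of $W^i$ is the vector $W$ at $x^i$. Averaging (2.8) over the steps, taking expectations and applying (2.7) completes the proof. □

## 3. A bound in terms of the total curvature and the density

Let $Z$ be nondecreasing with total curvature at most $\alpha$, and let $X$ have density at least $d$. Problem (1.1) is solved exactly by the greedy algorithm if $\alpha=0$, $d=1$ or $Z^*=0$, so we exclude these cases from the proofs. Take $\ell_j=(1-\alpha)\varrho_j(\emptyset)$, so that $c_j=\alpha\varrho_j(\emptyset)$.

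We use two rules, with parameters $\beta\in[0,1]$ and $w\in[\frac12,1]$. Both mix $x$ with a constant vector, as is done for coverage functions in [9].

*Rule I.* Put $y_j=(1-\beta)x_j+\beta d$ and use Lemma 2.1.

*Rule II.* Put $b_j=\min\{1,((1-\beta)x_j+\beta d)/\sigma_j\}$ and $y_j=b_j\sigma_j$, and use Lemma 2.3.

By (2.6) we can find $\hat x\in P$ with $\hat x\ge d\mathbf 1$. In both rules we take $\bar y=(1-\beta)x+\beta\hat x$. Then $\bar y\ge y$, so $F(\bar y)\ge F(y)$.

The rules treat the coordinates separately and alike, so we drop the index $j$. Say that a rule *supports* $\mu$ if

$$y\ge\mu x\quad\text{and}\quad(1-\alpha)y+\alpha x\gamma\ge\mu x\qquad\text{for all } x\in[0,1].\tag{3.1}$$

The log-concavity in the next proof was observed in [9].

**Lemma 3.1.** *Let $0\le B\le A\le1$, $A>0$, and $f(s)=(A-B/s)^s$ for $s\ge1$. If $s_0>1$ and $f'(s_0)\ge0$, then*

$$f(s)\le f(s_0)+f'(s_0)(s-s_0)\quad\text{for all } s\ge1.$$

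**Proof.** For $s>1$ put $a=A-B/s$ and $\zeta=(A-a)/a$. Differentiation gives

$$(\ln f)'=\ln a+\zeta,\qquad(\ln f)''=-\zeta^2/s.\tag{3.2}$$

So the points where $f'\ge0$ form an interval with left end 1, and this interval contains $s_0$.

Let $\theta=B/(As)\le1/s$. Then $\zeta=\theta/(1-\theta)$ and $\ln a\le-\theta$, whence $(\ln f)'\le\zeta-\theta=\theta\zeta\le\zeta/s$. On the interval we therefore have $f''/f\le\zeta^2/s^2-\zeta^2/s\le0$, and the inequality holds there by concavity. To the right of the interval, $f$ decreases and the tangent does not. The case $s=1$ follows by continuity. □

**Lemma 3.2.** *For some $\beta$, Rule I supports $\mu=1-\alpha(1-d)^{1/d}$.*

**Proof.** Condition (3.1) is clear at $x=0$. For $x>0$ put $s=1/x$ and $s_0=1/d$. Then $y/x=1+\beta d(s-s_0)$ and $\gamma=1-f(s)$, where $A=1-\beta d$ and $B=1-\beta$. We have $f(s_0)=(1-d)^{1/d}$ and

$$f'(s_0)=f(s_0)\left[\ln(1-d)+\frac{(1-\beta)d}{1-d}\right].$$

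This is positive at $\beta=0$ and negative at $\beta=1$. Hence some $\beta$ satisfies $\alpha f'(s_0)=(1-\alpha)\beta d$. For this $\beta$, Lemma 3.1 gives

$$(1-\alpha)y/x+\alpha\gamma\ge1-\alpha f(s_0)=\mu.$$

At $x=1$ we have $\gamma=y$, so $y\ge\mu$ there. Since $y/x$ is smallest at $x=1$, the first part of (3.1) holds too. □

Now let $d>\frac12$. Bernoulli's inequality $v^{-k}-1\ge k(1/v-1)$ shows that, for $0<v<1$,

$$\frac\alpha{\phi(k,v)}\ge\frac{D(v^{-k}-1)/k+1}{1-v}\ge\frac Dv+\frac1{1-v}\ge(1+\sqrt D)^2.\tag{3.3}$$

In particular $\phi<1/(1+D)=1-d$.

For $(k,v)\in[1,D]\times(0,1)$ put $\lambda=\phi(k,v)$ and $\Delta=\ln v+(1-\lambda-v)/v$. Call the pair *stationary* if

$$k(1-v)+\lambda(D-k)=v,\qquad \Delta>0\Rightarrow k=D,\qquad\Delta<0\Rightarrow k=1.\tag{3.4}$$

A maximizer of $\phi$ is stationary. Indeed, it has $0<v<1$, and with $\lambda=\max\phi$ held fixed it also maximizes

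$$\Phi(k,v)=\alpha v^k[k(1-v)+\lambda(D-k)]-\lambda D,$$

whose maximum is 0. The equation in (3.4) says that $\partial\Phi/\partial v=0$, and then $\partial\Phi/\partial k=\alpha v^{k+1}\Delta$.

**Lemma 3.3.** *If $(k,v)$ is stationary, then Rule II supports $\mu=1-\phi(k,v)$ for some $\beta$ and $w$.*

**Proof.** The equation in (3.4) and the definition of $\lambda$ give

$$(k+1)v=k\mu+\lambda D,\qquad\alpha v^{k+1}=\lambda D.\tag{3.5}$$

We shall choose $p\in[\mu,1]$ and put $q=D(1-p)$ and $\beta=(1-p)/(1-d)$. Since $\mu>d$, we have $0\le\beta\le1$ and $0\le q\le p$. Also

$$(1-\beta)x+\beta d=px+q(1-x).$$

For $x<1$ put $s=1/(1-x)$ and $b=(px+q(1-x))/\sigma$. It suffices to prove

$$b\le1\quad\text{and}\quad\alpha w^2b^s\le q+(p-\mu)(s-1).\tag{3.6}$$

Indeed, Rule II then has $y=px+q(1-x)\ge\mu x$. By Lemma 2.3, the second part of (3.1) is the second part of (3.6) multiplied by $1-x$. The point $x=1$ follows by continuity.

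When $w=1$ we have $\sigma=1$, so $b\le1$ and $b^s=f(s)$ with $A=p$ and $B=p-q$.

*Case 1: $\Delta=0$.* Take $w=1$ and $p=\mu$, so that $q=\lambda D$. By (3.5), $b=v$ at $s=k+1$, and $\alpha f(k+1)=q$. By (3.2), $(\ln f)'(k+1)=\Delta=0$. Lemma 3.1 gives $\alpha f(s)\le q$, which is (3.6).

*Case 2: $\Delta>0$.* Here $k=D$, and (3.4) gives $v=d$. Take $w=1$ and put $s_0=D+1$. For every $p$ we have $b=d$ at $s_0$. Thus $\alpha f(s_0)=\lambda D$ and

$$\alpha f'(s_0)-(p-\mu)=\lambda D\left(\ln d+\frac{p-d}d\right)-(p-\mu).$$

This equals $\lambda D\Delta>0$ at $p=\mu$ and $\lambda D\ln d<0$ at $p=1$. Choose $p$ where it vanishes. By Lemma 3.1,

$$\alpha f(s)\le\lambda D+(p-\mu)(s-D-1)=q+(p-\mu)(s-1).$$

*Case 3: $\Delta<0$.* Here $k=1$. Take $p=\mu$. By (3.5), $q=\alpha v^2$ and $2v=p+q=1+\lambda(D-1)\ge1$. Put $\theta=(p-v)/v=1-\alpha v$. Then $\theta<1$ and

$$1-v\le\theta<-\ln v.$$

As $w$ runs from $v$ to 1, the expression $1-w+\ln(w/v)$ runs from $1-v$ to $-\ln v$. Choose $w\in[v,1]$ where it equals $\theta$. Put $u=1-w$, so that $\theta-u=\ln(w/v)\ge0$.

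With $\xi=2x-1=1-2/s$ we have

$$b=\frac vw\cdot\frac{1+\theta\xi}{1+u\xi}.$$

For $0\le t<1$ and either sign of $\xi$, the derivative of $\ln(1+t\xi)$ in $t$ is at most $\xi$. Consequently

$$\ln b\le\ln\frac vw+(\theta-u)\xi=\frac2s\ln\frac vw.$$

So $b\le1$ and $\alpha w^2b^s\le\alpha v^2=q$. □

**Theorem 3.4.** *Let $X$ be a matroid of density at least $d>0$, and let $Z$ be a nondecreasing submodular set function with $Z(\emptyset)=0$ and total curvature at most $\alpha$. Given $\alpha$, $d$ and $\varepsilon>0$, a randomized algorithm finds, in time polynomial in $n$ and $1/\varepsilon$, a base $S$ with*

$$\mathbb EZ(S)\ge(R(\alpha,d)-\varepsilon)Z^*.$$

**Proof.** Run the Ascent Algorithm with one of the two rules, with $\kappa=\mu\in[0,1]$ and with accuracy $\varepsilon/(2n)$. Since $X$ has no loops, $C\le\sum_j\varrho_j(\emptyset)\le nZ^*$. Apply Theorem 2.4 to an optimal base $\Omega$ and $\tau=g(\Omega)$. This gives

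$$\mathbb EZ(S)\ge\left(\mu-n\sup_{0\le x\le1}\psi(x)^+-\frac\varepsilon2\right)Z^*,$$

where

$$\psi(x)=\alpha(\mu x-x\gamma)^+-(1-\alpha)(y-\mu x).$$

Condition (3.1) implies $\psi\le0$. By Lemmas 3.2 and 3.3, this holds for $\mu=R(\alpha,d)$ and some choice of the rule and its parameters.

These parameters need not be known. The functions $y\mapsto x(1-y)^{1/x}$ and $b\mapsto(1-x)b^{1/(1-x)}$ are 1-Lipschitz on $[0,1]$, and $\sigma\ge\frac14$. So $\psi(x)$ is Lipschitz in $(\beta,w,\mu)$, with an absolute constant. Run both rules at all points of a grid whose mesh is a small constant times $\varepsilon/n$, and keep the best base found. One of these runs already has the required expected value. □

**Corollary 3.5.** *Let $\alpha>0$. If $\frac12<d<1$, then $R(\alpha,d)>1-\alpha(1-d)^{1/d}$. If $d$ is the density of any loopless matroid on $n$ elements, then*

$$R(\alpha,d)\ge1-\frac\alpha e+\frac\alpha{8n}.$$

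**Proof.** For the first claim put $u=1/(1+\sqrt D)$. By (3.3), $R\ge1-\alpha u^2$. As in [9], consider $f$ with $A=2u-u^2$ and $B=2u-2u^2$. Then $f(1)=f(2)=u^2$ and $f(1/d)=(1-d)^{1/d}$. Since $1<1/d<2$ and $\ln f$ is strictly concave, $u^2<(1-d)^{1/d}$.

The second claim now follows from $(1-d)^{1/d}\le e^{-1-d/2}$ and $d\ge1/n$. □

Thus an expected ratio strictly above $1-\alpha/e$ is attained on every instance with $\alpha>0$, in time polynomial in $n$ and $1/\alpha$.

We turn to the worst-case examples. They hide a random set from the algorithm, by the method of [13, 18]. For $d>\frac12$ they have two kinds of elements, as do the examples of [9]. The building block is the following function, in which $s$ need not be an integer.

**Lemma 3.6.** *Let $s\ge2$, $0<\xi\le1$ and $H\subset J$, with $|H|=m$ and $|J|=sm$. Call $S\subseteq J$ balanced if $|S\cap H|/m$ differs from $z=|S|/|J|$ by at most $\xi$. There is a set function $h$ on $J$ such that*

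(i) *its derivatives lie in $[0,1]$ and do not decrease as $S$ grows;*

(ii) *$h(S)=mz^s$ for every balanced $S$;*

(iii) *$h(J-H)\le\xi m$.*

The proof is in the appendix.

The *blow-up* $X[M]$ has $M$ copies of each element of $N$. A set is independent if, for every $A\subseteq N$, it contains at most $Mr(A)$ copies of elements of $A$. This is a matroid [6, 18], and it is uniform if $X$ is.

Let $X$ have density exactly $d$, and let $dM$ be an integer. Choose a nonempty $T\subseteq N$ with $r(T)=d|T|$, and let $T'$ be the set of its copies. Every set with at most $dM$ copies of each element is independent, and every independent set has at most $d|T'|$ elements in $T'$. In particular, $X[M]$ also has density $d$.

**Theorem 3.7.** *Let $X$ be a loopless matroid of density $d<1$, and let $0<\alpha\le1$ and $\varepsilon>0$. There is $\nu>0$ such that the following holds for infinitely many $M$. For every randomized algorithm which makes at most $e^{\nu M}$ evaluations and returns a set $S\in X[M]$, there is a nondecreasing submodular $Z$ with $Z(\emptyset)=0$, $Z^*>0$ and total curvature at most $\alpha$ for which*

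$$\mathbb EZ(S)\le(R(\alpha,d)+\varepsilon)Z^*.$$

**Proof.** We specify below a rational $s\ge2$ and a set $J\subseteq T'$ with equally many copies of each element of $T$. We take $M$ large and such that all cardinalities are integers. Independently for each element of $T$, choose uniformly at random a fraction $1/s$ of its copies in $J$. Let $H$ be the set of chosen copies, and let $h$ be given by Lemma 3.6 for a small $\xi$. We call $S$ balanced when $S\cap J$ is, and put $z=|S\cap J|/|J|$.

*Case 1: $d\le\frac12$.* Take $s=1/d$, $J=T'$ and

$$Z(S)=(1-\alpha)|S\cap J|+\alpha\,[m-h(J-S)].$$

The set $H$ is independent, so $Z^*\ge(1-\xi)m$. If $S$ is independent and balanced, then $z\le d$ and $J-S$ is balanced. Hence

$$Z(S)=m[(1-\alpha)sz+\alpha-\alpha(1-z)^s]\le mR(\alpha,d).$$

*Case 2: $d>\frac12$.* Choose $(k,v)$, with $k$ rational, such that $\phi(k,v)$ is within $\varepsilon/3$ of its maximum. Take $s=k+1$, and let $J$ contain the fraction $s(1-d)\le1$ of the copies of each element of $T$. Then $m=(1-d)|T'|$, $|T'-J|=(D-k)m$ and $d|T'|=Dm$. Put $\pi=1-\alpha v^k$ and

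$$Z(S)=|S\cap J|-\alpha h(S\cap J)+\pi\,|S\cap(T'-J)|.$$

Let $Q=k+\pi(D-k)\ge1$, which is the denominator of $\phi(k,v)$. The set $T'-H$ is independent, so $Z^*\ge(Q-\xi)m\ge(1-\xi)Qm$. If $S$ is independent and balanced, then

$$\begin{aligned}Z(S)/m&\le sz-\alpha z^s+\pi(D-sz)=\alpha(sv^kz-z^s)+\pi D\\&\le\alpha kv^{k+1}+\pi D=Q\,(1-\phi(k,v)),\end{aligned}$$

because $sv^kz-z^s$ is largest at $z=v$.

In both cases $Z(\emptyset)=0$. By Lemma 3.6(i), the derivatives of $Z$ for elements of $J$ are nonincreasing and lie in $[1-\alpha,1]$. The other derivatives are nonnegative constants. So $Z$ has the required properties. For small $\xi$, every balanced independent set has value at most $(R+2\varepsilon/3)Z^*$.

For a fixed set $S$, the number $|S\cap H|$ is a sum of independent hypergeometric variables, with $m$ draws in all and mean $zm$. By Hoeffding's inequality for sampling without replacement [12], $S$ is unbalanced with probability at most $2e^{-2\xi^2m}$.

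Let $Z_0$ be obtained from $Z$ by using the formula of Lemma 3.6(ii) on all sets. It does not depend on $H$. Fix the random choices of the algorithm and run it on $Z_0$. If all the sets it evaluates and the set it returns are balanced, then its run on $Z$ is identical. Since $m$ is proportional to $M$, we may define $\nu$ by $\nu M=\xi^2m$. The probability that one of these sets is unbalanced is then at most $4e^{-\nu M}$, which is below $\varepsilon/3$ for large $M$.

The expectation of $Z(S)/Z^*$ over $H$ and the random choices is therefore at most $R+\varepsilon$. Some $H$ gives the required function. □

The maximum in (1.5) has a closed form when the curvature is small and when it is large.

**Corollary 3.8.** *Let $d\in(\frac12,1)$ be rational and let $\alpha>0$.*

(a) *If $\alpha(1-d)d^D\le1-d+d\ln d$, then $R(\alpha,d)=1-\alpha(1-d)d^D$.*

(b) *Let $v=\sqrt d\big/\big(\sqrt d+\sqrt{d-\alpha(2d-1)}\big)$. If $\alpha v\ge1+\ln v$, then*

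$$R(\alpha,d)=1-\frac{\alpha(1-d)}{\big(\sqrt d+\sqrt{d-\alpha(2d-1)}\big)^2}.$$

**Proof.** By Lemma 3.3 and the proof of Theorem 3.4, the ratio $1-\phi(k,v)-\varepsilon$ is attained in polynomial time for every stationary pair. By Theorem 3.7, every stationary pair therefore maximizes $\phi$.

The pair $(D,d)$ satisfies the equation in (3.4), and the hypothesis of (a) says that $\Delta\ge0$. The number $v$ in (b) maximizes $\phi(1,\cdot)$, so $(1,v)$ satisfies that equation too. By (3.5) it has $\Delta=\ln v+1-\alpha v$, which is nonpositive by hypothesis. □

**Remark 3.9.** For $\alpha=1$, case (b) always applies, and its value coincides with the impossibility bound of [9] for uniform matroids.

## 4. The bound $1-\alpha\Lambda(\delta)/\delta$

The density entered Section 3 only through the mixing of $x$ with $\hat x$. We now take $y=\bar y=x$, which requires neither a bound on the density nor monotonicity.

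**Theorem 4.1.** *Let $X$ be a matroid and $Z$ a submodular set function with $Z(\emptyset)=0$, not necessarily nondecreasing or nonnegative. Let $\ell$, $g$, $c$ and $C>0$ be as in Section 2. A randomized algorithm finds, in time polynomial in $n$ and $1/\varepsilon$, a base $S$ such that*

$$\mathbb EZ(S)\ge Z(\Omega)-C\Lambda(\tau/C)-\varepsilon C$$

*for every base $\Omega$ and every $\tau\in[g(\Omega),c(\Omega)]$.*

**Proof.** Put $\Lambda_1(x)=x(1-x)^{1/x}$ and $\Lambda_2(x)=\Lambda_1(1-x)$ on $[0,1]$. The function $f(s)=(1-1/s)^s$ is increasing, so by Lemma 3.1 it lies below all its tangents. Multiplying these inequalities by $x=1/s$ shows that $\Lambda_1$ is concave. Hence so is $\Lambda_2$. Both lie between 0 and $\min\{x,1-x\}$, so their slopes lie in $[-1,1]$.

With $y=x$, Lemmas 2.1 and 2.2 give certificates with $x_j\gamma_j=x_j-\Lambda_i(x_j)$, for $i=1$ and $i=2$ respectively. Run the Ascent Algorithm with $\kappa=1$ and accuracy $\varepsilon/2$, for both certificates and for every $\mu$ in a grid of mesh $\varepsilon/2$ in $[0,2]$. Keep the best base found. In each run

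$$L\le C\max_{0\le x\le1}[\Lambda_i(x)-(1-\mu)x],$$

since this maximum is nonnegative.

Let $x_0=\tau/C$, and choose $i$ with $\Lambda_i(x_0)=\Lambda(x_0)$. For some $\mu$ in the grid, $1-\mu$ is within $\varepsilon/2$ of the slope of a supporting line of $\Lambda_i$ at $x_0$. For that run,

$$(1-\mu)\tau+L\le C\max_x[\Lambda_i(x)-(1-\mu)(x-x_0)]\le C\Lambda(x_0)+\varepsilon C/2.$$

The result follows from Theorem 2.4. □

**Remark 4.2.** Apart from its error term, the corresponding guarantee in [16] is $Z(\Omega)-g(\Omega)/e$. Since $\Lambda(x)<x/e$ for $x>0$, the choice $\tau=g(\Omega)$ improves on it whenever $g(\Omega)>0$.

**Corollary 4.3.** *For any submodular $Z$ with $Z(\emptyset)=0$ and any matroid, one can find in randomized polynomial time a base whose expected value is within*

$$\left(\tfrac18+\varepsilon\right)\sum_j[\varrho_j(\emptyset)-\varrho_j(N-\{j\})]$$

*of the value of a best base.*

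**Proof.** Take $\ell_j=\varrho_j(N-\{j\})$. The function $\Lambda_1$ is concave and $\Lambda_1'(\frac12)=(2\ln2-1)/4>0$. So $\Lambda\le\Lambda(\frac12)=\frac18$. □

**Corollary 4.4.** *Let $Z$ be nondecreasing and submodular, with $Z(\emptyset)=0$ and total curvature at most $\alpha$, and let the optimum of (1.1) have share $\delta>0$. Without knowing $\delta$, one can find in time polynomial in $n$ and $1/\varepsilon$ a random base $S$ with*

$$\mathbb EZ(S)\ge\left(1-\alpha\frac{\Lambda(\delta)}\delta-\varepsilon\right)Z^*.$$

**Proof.** We may assume $\alpha>0$. Take $\ell_j=(1-\alpha)\varrho_j(\emptyset)$ and an optimal base $\Omega$. Since $Z^*\le\sum_{j\in\Omega}\varrho_j(\emptyset)$, we have $g(\Omega)\le\alpha Z^*\le c(\Omega)$. Also $C=\alpha Z^*/\delta\le nZ^*$. Apply Theorem 4.1 with $\tau=\alpha Z^*$ and accuracy $\varepsilon/n$. □

The examples of Section 3 show that this bound is tight as well.

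**Theorem 4.5.** *Let $\delta\in(0,1)$ be rational, and let $0<\alpha\le1$ and $\varepsilon>0$. Consider the instances of (1.1) with a uniform matroid, total curvature at most $\alpha$ and share within $\varepsilon$ of $\delta$. A randomized algorithm with expected ratio at least $1-\alpha\Lambda(\delta)/\delta+\varepsilon$ on all of them needs exponentially many evaluations, for infinitely many $n$.*

**Proof.** Follow the proof of Theorem 3.7 for a uniform matroid of density $d=\delta$, with $T=N$ and with $\varepsilon/2$ in place of $\varepsilon$. In Case 2 take $(k,v)=(D,\delta)$ instead of a near-maximizer, and note that $\phi(D,\delta)=\alpha\Lambda(\delta)/\delta$. In both cases that proof bounds the expected ratio by $1-\alpha\Lambda(\delta)/\delta+\varepsilon/2$.

It remains to compute the share. Here $J$ is the whole ground set; let $n$ be its size. For large $n$ the singletons are balanced, and Lemma 3.6(ii) shows that their common value tends to 1. Moreover $(1-\xi)\delta n\le Z^*\le\delta n$. So the share is within $\varepsilon$ of $\delta$ when $\xi$ is small and $n$ is large. □

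**Remark 4.6.** Neither of the two bounds implies the other. Adding worthless elements parallel to existing ones drives $d$ to 0 and leaves $\alpha$ and $\delta$ unchanged. On the other hand, $Z(S)=\min\{1,|S|\}$ has share $1/n$ whatever the density.

## Appendix. Proof of Lemma 3.6

For $(a,b)\in[0,1]^2$ put $z=(a+(s-1)b)/s$. Let $t$ be the point of $[-\xi,\xi]$ nearest to $z-a$, and define

$$\tilde a=a+t,\qquad \tilde b=b-\frac t{s-1},\qquad\Psi(a,b)=\tilde a\,\tilde b^{\,s-1}.$$

Since $z-a=(s-1)(b-z)$, we have

$$\tilde a=\operatorname{median}\{a-\xi,\ z,\ a+\xi\},\qquad \tilde b=\operatorname{median}\left\{b-\frac\xi{s-1},\ z,\ b+\frac\xi{s-1}\right\}.$$

Thus $\tilde a$ and $\tilde b$ are continuous and nondecreasing in $(a,b)$. They lie in $[0,1]$, because $\tilde a$ is between $a$ and $z$, and $\tilde b$ is between $b$ and $z$.

On the strip $|z-a|\le\xi$ we have $\tilde a=\tilde b=z$ and $\Psi=z^s$. On either side of the strip $t$ is constant. In each of these regions

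$$\frac{\partial\Psi}{\partial a}=\tilde b^{\,s-1},\qquad\frac{\partial\Psi}{\partial b}=(s-1)\,\tilde a\,\tilde b^{\,s-2},$$

with the convention $0^0=1$. So $\Psi$ is continuously differentiable, and these formulas hold everywhere.

Define

$$h(S)=m\,\Psi\left(\frac{|S\cap H|}m,\ \frac{|S-H|}{(s-1)m}\right).$$

At this point $z=|S|/|J|$, which gives (ii). For $S=J-H$ we have $a=0$ and $\tilde a\le\xi$, which gives (iii).

Adding an element of $H$ raises $a$ by $1/m$, so it raises $h$ by the average of $\tilde b^{\,s-1}$ over the corresponding segment. Adding an element of $J-H$ raises $b$ by $1/((s-1)m)$, so it raises $h$ by the average of $\tilde a\,\tilde b^{\,s-2}$. Since $s\ge2$, both functions take values in $[0,1]$ and are nondecreasing in $(a,b)$. This proves (i). □
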